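# Multi-Label Noise Transition Matrix Estimation with Instance-Independent Label Correlations: The Price of Dependent Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label correlations allow noise transition matrices to be estimated without anchor points. The estimator of Li et al. needs only pairwise independent flips, but it relies on a selected clean subset, and its error bound contains the bias of that selection. In this paper, we bound the accuracy of every estimator that sees only $n$ noisy examples. We study a model in which an instance in $[0,1]^d$ shifts the log-odds of each of $q$ labels by a bounded $s$-Hölder score, $0<s\le1$, and leaves the interactions among labels unchanged. The interactions are generic, the scores are nondegenerate, the instance density is bounded above and below, and the joint noise channel is invertible and instance-independent. The number $q$ is fixed and exceeds an absolute constant. Let $\beta(k)=\min\{1/2,\,2ks/(2ks+d)\}$. Under pairwise independent flips, we prove that the minimax error lies between constant multiples of $n^{-\beta(\kappa q+O(\log q))}$ and $n^{-\beta(\kappa q-O(\log q))}$, where $\kappa\approx0.1893$ is the hashing threshold of quantum error correction. The same holds with no independence among flips, and with $r$-wise independence for any fixed $r$. For mutually independent flips, and for arbitrary mixtures of annotators who each flip independently, $\kappa q$ is replaced by $q$, up to one label. Thus, for large $d/s$, the rate $n^{-1/2}$ requires about $d/(2s)$ labels in the latter cases and about $5.28$ times as many in the former.

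## 1 Introduction

An image usually carries several labels, and these labels are correlated. When annotation is noisy, each label is corrupted according to its own $2\times2$ *transition matrix*. Consistent learning algorithms need these matrices, which have traditionally been estimated from *anchor points*, i.e., instances whose clean label is certain [2], [3].

Li et al. [1] proposed to use label correlations instead. They select examples on which one label is probably clean, and compare co-occurrence frequencies in this subset with those in the full sample. Their Theorem 5 bounds the error by a multiple of the sampling bias $\Delta$ plus a term of order $n^{-1/2}$. This leaves open how small the error, and hence $\Delta$, can be made from noisy data alone, and how much additional labels help.

The answer turns out to depend on how the flips are related. Independent flips are assumed in [1], but the estimator there uses only pairwise independence. In practice, flips may be dependent: a careless annotator who misses "fish" is also likely to miss "water". One might expect such annotators to be harmful, and pairwise independence to be nearly as good as full independence. In the model studied here, both expectations are wrong at the level of convergence rates.

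In more detail, we assume that the instance changes the odds of each label but not the interactions among labels. A change in the noise can then be confused with small, rapid fluctuations of these odds. The more labels that must fluctuate together to imitate the change, the easier it is to detect. Fluctuations of at most $k$ labels at a time offer $\sum_{i\le k}\binom qi3^i$ free parameters, whereas keeping the flips pairwise independent imposes about $q^22^q$ constraints. These counts cross near $k=\kappa q$, where $\kappa\in(0,3/4)$ solves

$$H(\kappa)=1,\qquad H(t)=-t\log_2t-(1-t)\log_2(1-t)+t\log_23. \tag{1}$$

We prove that the count is correct up to $O(\log q)$ labels for generic interactions, and that it governs the minimax rate. Eq. (1) also defines the hashing threshold of the depolarizing channel [4].

### 1.1 Contributions

The following results hold under Assumptions 1–3 below, for generic interactions, $0<s\le1$, and fixed $q$ above an absolute constant.

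- We prove a minimax lower bound showing that, under pairwise independent flips, $q$ labels are worth at most $\kappa q+O(\log q)$ independently flipped ones. It holds even if the interactions are known.
- We give a frequency-counting estimator that matches this bound up to $O(\log q)$ labels. It needs no anchor points, no selected clean examples, and no independence among flips.
- We show that arbitrary mixtures of annotators have the same rate as independent flips, exactly for even $q$ and up to one label for odd $q$.
- We derive a lower bound on the error of every sample selection method used in the pipeline of [1].

### 1.2 Organization

Section 2 describes the setting and earlier work. Section 3 treats identifiability and defines the estimator. Section 4 states the upper and lower bounds, and Section 5 concludes. Proofs and limitations are in the appendices.

## 2 Problem Setting

**Preliminaries.** Let $X\in[0,1]^d$ be an instance, and let $Y,\bar Y\in\Omega=\{0,1\}^q$ be its clean and noisy labels. We observe $n$ independent copies of $(X,\bar Y)$. Functions on $\Omega$ are column vectors, and their products are pointwise. For $S\subseteq[q]$, let $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$ and $\chi_j=\chi_{\{j\}}$. The degree of a function on $\Omega$ is that of its multilinear polynomial.

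We write $w^y=\prod_jw_j^{y_j}$, and $|y|$ for the number of ones in $y$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. For $0<s\le1$, let

$$\|f\|_{C^s}=\sup_x|f(x)|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|_\infty^s}.$$

**Noise transition matrix.** The noise is a channel $K(y,\bar y)=\mathbb P(\bar Y=\bar y\mid Y=y,X=x)$ that does not depend on $x$. It is *class-dependent* if $\mathbb P(\bar Y^j=t\mid Y=y)=T^j_{y_jt}$ for every $j$. Equivalently,

$$K\chi_j=a_j+b_j\chi_j,\qquad a_j=1-T^j_{01}-T^j_{11},\quad b_j=T^j_{11}-T^j_{01}.$$

**Dependence among flips.** We consider two kinds of families.

- $\mathcal K_r$ consists of the class-dependent channels whose flips are $r$-wise independent given $Y$. This means $K\chi_S=\prod_{j\in S}(a_j+b_j\chi_j)$ for $|S|\le r$. Thus $\mathcal K_1$ imposes no independence, and $\mathcal K_q$ is mutual independence.
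- $\mathcal K_{\rm ann}$ is the convex hull of $\mathcal K_q$. Each example is labeled by a random, unrecorded annotator, who flips labels independently with personal transition matrices. Then $T^j$ is the average of those matrices, and $\mathcal K_q\subseteq\mathcal K_{\rm ann}\subseteq\mathcal K_1$.

**Transition matrix estimation.** For $K\in\mathcal K_2$ and $i\ne j$, the tables $E=\mathbb P(\bar Y^j,\bar Y^i)$ and $M=\mathbb P(\bar Y^i\mid Y^j)$ satisfy

$$E=(T^j)^\top\operatorname{diag}(\mathbb P(Y^j))\,M. \tag{2}$$

The method of [1] estimates $M$ on selected examples and solves Eq. (2). Other approaches assume repeated noisy labels [5], neighbors that share a clean label [6], or a parametric density ratio [7]. The recent finite-sample bound of de Juan et al. [8] retains a bias when anchor points are absent.

Our statistical tools come from variance estimation in nonparametric regression. There, Robins et al. [9] used close pairs of instances to obtain the exponent $4s/(4s+d)$, which is our $\beta(2)$ when $s<d/4$. Shen et al. [10] proved matching lower bounds using random flat-topped bumps. The insensitivity of higher cumulants to nuisance errors is exploited in [11]. We adapt these ideas. Our main task is to determine which order $k$ each noise family permits.

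## 3 Estimating Transition Matrices with Dependent Flips

### 3.1 Identifiability of Transition Matrix

#### 3.1.1 Assumptions

Fix $s\in(0,1]$ and $\Lambda>1$.

**Assumption 1.** There are a table $J\in(0,\infty)^\Omega$ and scores $f_1,\dots,f_q$ such that, with $w_j=e^{f_j}$,

$$\pi_x(y):=\mathbb P(Y=y\mid X=x)=\frac{J(y)\,w(x)^y}{\sum_{y'}J(y')\,w(x)^{y'}}.$$

**Remark 1.** Assumption 1 says that conditional odds ratios among labels do not depend on the instance. It is a nonparametric, all-order version of the collective multi-label model of [12]. It follows from Bayes' rule if an instance consists of conditionally independent parts, each depending on one label only. A similar picture motivates the selection assumption in Section 3.2 of [1].

**Assumption 2.** The density of $X$ lies in $[1/\Lambda,\Lambda]$, and $\|K^{-1}\|\le\Lambda$. For every $j$, $\|f_j\|_{C^s}\le\Lambda$ and $b_j>0$.

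**Assumption 3.** The Gram matrix in $L^2([0,1]^d)$ of the functions $w^\alpha$, $\alpha\in\{-1,0,1\}^q$, has smallest eigenvalue at least $1/\Lambda$.

**Remark 2.** Bounded scores rule out anchor points. The condition $b_j>0$ is Assumption 1 of [1]. Assumption 3 requires the scores to vary in different ways, but it does not require $d\ge q$. For example, $f_j(x)=3^{-j}x_1$ satisfies it for large $\Lambda$, because the numbers $\sum_j\alpha_j3^{-j}$ are distinct.

#### 3.1.2 Theoretical results

Identify $\mathbb R^\Omega$ with $(\mathbb R^2)^{\otimes q}$. Let $\mathcal L_k$ be the span of the matrices that act on at most $k$ tensor factors and as the identity on the others. The first theorem is the source of the constant $\kappa$.

**Theorem 1.** *There are absolute constants $q_0,C_0$ with the following property. For $q\ge q_0$, there are an even integer $k_-\ge2$ and positive integers $k_1,\dots,k_q$ with*

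$$k_-\ge\kappa q-C_0\log q,\qquad k_r\le\min\{q,\ \kappa q+C_0r\log q\},$$

*and an open set $\mathcal G_q\subseteq(0,\infty)^\Omega$ whose complement has measure zero, such that every $J\in\mathcal G_q$ satisfies:*

*(i) The map $L\mapsto LJ$ is injective on $\mathcal L_{k_--1}$.*

*(ii) For every $r$, the map $L\mapsto(L(\chi_SJ))_{|S|\le r}$ from $\mathcal L_{k_r}$ to $\prod_{|S|\le r}\mathbb R^\Omega$ is onto.*

*(iii) For every nonempty $A\subseteq[q]$ and $t\in\{0,1\}^A$,*

$$\sum_{z\in\{0,1\}^{[q]\setminus A}}(-1)^{|z|}\frac{J(\mathbf 1-t,z)}{J(t,z)}\ne0.$$

From now on, fix $q\ge q_0$ and a nonempty compact set $\mathcal J\subset\mathcal G_q$. Let $\mathcal P(\mathcal K)$ be the class of models satisfying Assumptions 1–3 with $J\in\mathcal J$ and $K\in\mathcal K$. The table, the scores, the density and the channel are all unknown.

**Theorem 2.** *If two models in $\mathcal P(\mathcal K_1)$ have the same noisy posterior $\mathbb P(\bar Y\mid X)$, then they have the same channel, and hence the same transition matrices.*

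Theorems 1 and 2 are proved in Appendices A and B.

### 3.2 The Proposed Estimator

The estimator counts label sets on close pairs of instances. It then looks for a channel whose removal makes the $k$-th order label interactions equal in all parts of the instance space.

Let $k$ be even. Divide $[0,1]^d$ into cubic *blocks* $B$ of a small fixed side $\zeta$. Subdivide the blocks into *cells* of side

$$h\asymp n^{-2/(2ks+d)}\ \text{ if }2ks<d,\qquad h\asymp n^{-1/d}\ \text{ otherwise}. \tag{3}$$

Define the co-occurrence table

$$\hat E_B(y,y')=\frac{\#\{(l,l'):l\ne l',\ X_l,X_{l'}\text{ share a cell of }B,\ \bar Y_l=y,\ \bar Y_{l'}=y'\}}{n(n-1)h^d}.$$

For a candidate channel $K'$, a set $S$ of $k$ labels, and $z\in\{0,1\}^{[q]\setminus S}$, put

$$\hat\Theta_{B,S,z}(K')=\sum_{t\in\{0,1\}^S}(-1)^{|t|}\log\big[K'^{-\top}\hat E_BK'^{-1}\big]\big((t,z),(\mathbf 1-t,z)\big).$$

The *mismatch* of $K'$ is

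$$\hat\Gamma(K')=\max_{S,z,B,B'}\big|\hat\Theta_{B,S,z}(K')-\hat\Theta_{B',S,z}(K')\big|.$$

We set $\hat\Gamma(K')=\infty$ if a logarithm is undefined.

**Algorithm 1.** The input is the noisy sample, a family $\mathcal K$, an even order $k$, and constants $\zeta,\eta_0,\eta_1$.

*Stage 1: Coarse fit.*

1. Estimate the noisy posterior by a histogram on a fixed grid.
2. Take finitely many models in $\mathcal P(\mathcal K)$ whose noisy posteriors form an $\eta_1$-net in the uniform norm. Let $\tilde K$ be the channel of the model closest to the histogram.

*Stage 2: Co-occurrence matching.*

3. Among the channels $K'\in\mathcal K$ allowed by Assumption 2 with $\|K'-\tilde K\|\le\eta_0$, choose one that minimizes $\hat\Gamma(K')$.
4. Output its transition matrices $\hat T^1,\dots,\hat T^q$.

The three constants and the histogram grid depend on the class but not on $n$. In particular, the posterior is fitted only to constant accuracy.

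## 4 Theoretical Analyses

Recall that $\beta(k)=\min\{1/2,\ 2ks/(2ks+d)\}$. Constants $c,C>0$ may depend on all fixed quantities, including $q$, but not on $n$. All bounds are for sufficiently large $n$.

### 4.1 Estimation Error Bound

**Theorem 3.** *Let $(\mathcal K,k)$ be either $(\mathcal K_1,k_-)$ or $(\mathcal K_{\rm ann},2\lfloor q/2\rfloor)$. With suitable tuning constants, Algorithm 1 satisfies*

$$\sup_{\mathcal P(\mathcal K)}\ \mathbb E\sum_{j=1}^q\|\hat T^j-T^j\|_1\le Cn^{-\beta(k)}.$$

The proof is in Appendix C.

### 4.2 Minimax Lower Bound

The lower bound is local. A *base model* satisfies Assumption 1 with $J\in\mathcal G_q$ and $s$-Hölder scores $f_j$. Its instances are uniform, and its channel $K\in\mathcal K_q$ has positive entries and all $b_j>0$.

For $\eta>0$, let $\mathcal N_{r,\eta}$ consist of the models that satisfy Assumption 1 with the same $J$, and whose channel $K'\in\mathcal K_r$, scores $f'_j$ and density $p'$ obey

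$$\|K'-K\|\le\eta,\qquad\max_j\|f'_j-f_j\|_{C^s}\le\eta,\qquad\sup|p'-1|\le\eta.$$

**Theorem 4.** *For every base model, $1\le r\le q$, $\eta>0$ and $j\in[q]$,*

$$\inf_{\hat T^j}\ \sup_{\mathcal N_{r,\eta}}\ \mathbb P\Big(\|\hat T^j-T^j\|_1\ge cn^{-\beta(k_r)}\Big)\ge\frac13.$$

The proof is in Appendix D. To combine the two bounds, let

$$\mathcal R_n(\mathcal K)=\inf_{\hat T}\sup_{\mathcal P(\mathcal K)}\mathbb E\sum_j\|\hat T^j-T^j\|_1.$$

**Corollary 1.** *If $\Lambda$ is sufficiently large, then for $1\le r\le q$,*

$$cn^{-\beta(k_r)}\le\mathcal R_n(\mathcal K_r)\le Cn^{-\beta(k_-)},$$

$$cn^{-\beta(q)}\le\mathcal R_n(\mathcal K_q)\le\mathcal R_n(\mathcal K_{\rm ann})\le Cn^{-\beta(2\lfloor q/2\rfloor)}.$$

In particular, the parametric rate has the following thresholds.

| Flips | $n^{-1/2}$ is attained if | $n^{-1/2}$ is impossible if |
|---|---|---|
| Mutually independent, or a mixture of annotators | $q-1\ge d/(2s)$ | $q<d/(2s)$ |
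| $r$-wise independent, including $r=1,2$ | $\kappa q-C_0\log q\ge d/(2s)$ | $\kappa q+C_0r\log q<d/(2s)$ |

**Remark 3.** First, additional labels improve the exponent of $n$, and enough labels give the exponent $1/2$ in any dimension. Second, for fixed $r$, the ratio of the two label thresholds tends to $1/\kappa\approx5.28$ as $d/s\to\infty$. Third, pairwise independence is worth at most $O(\log q)$ labels compared with no independence at all.

**Corollary 2.** *Suppose that $2k_2s<d$, and that $Y^i$ and $Y^j$, $i\ne j$, are correlated in the base model. For every $\eta>0$, every estimator $\hat M$ of $M=\mathbb P(\bar Y^i\mid Y^j)$ satisfies*

$$\sup_{\mathcal N_{2,\eta}}\mathbb E\|\hat M-M\|_1\ge cn^{-\beta(k_2)}.$$

**Remark 4.** A frequency count on examples selected from the noisy sample is such an estimator, whatever network or selection rule is used. In this regime its worst-case error is polynomially larger than $n^{-1/2}$. Thus, under pairwise independence alone, no selection method makes the bias term of [1] uniformly negligible.

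Both corollaries are proved in Appendix E.

## 5 Conclusion

We bounded how far label correlations can replace clean data when those correlations are generic and instance-independent. Under our regularity assumptions, the minimax rate is set by an effective number of labels. This number is $q$, up to one label, for independent flips and for mixtures of annotators. It is $\kappa q+O(\log q)$ when the flips are only known to be $r$-wise independent for a fixed $r$.

## Appendix A: Proof of Theorem 1

Constants in this appendix are absolute. Let $\mathsf X^U$ be the permutation matrix that flips the labels in $U$, let $\mathsf Z^V=\operatorname{diag}(\chi_V)$, and write $\mathsf Z_j=\mathsf Z^{\{j\}}$.

The $4^q$ matrices $W=\mathsf X^U\mathsf Z^V$ are the real Pauli matrices. They are orthogonal matrices, they commute up to sign, and $\operatorname{tr}(W^\top W')=2^q\,\mathbb I[W=W']$. The set $\mathcal W_k$ of those with $|U\cup V|\le k$ is a basis of $\mathcal L_k$. Its size $N_q(k)=\sum_{i\le k}\binom qi3^i$ obeys the standard entropy bounds

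$$\frac{2^{qH(k/q)}}{q+1}\le N_q(k)\le2^{qH(k/q)}\qquad(k\le3q/4). \tag{4}$$

Properties (i) and (ii) say that certain matrices, whose entries are linear in $J$, have full rank. It suffices to verify each at one real vector $J$, which need not be positive. Some minor is then a nonzero polynomial, so the property holds on an open set of full measure.

Property (iii) asks that finitely many nonzero rational functions do not vanish, so it also holds on such a set. We take $\mathcal G_q$ to be the intersection of these sets.

### A.1 Proof of (i)

A related result for cyclic groups appears in [13]. We use the following inequality [14, Theorem 4.1.1]. If a $d_1\times d_2$ matrix $F$ depends linearly on a standard Gaussian vector, then

$$\mathbb E\|F\|\le\sqrt{2\log(d_1+d_2)\,\max\{\|\mathbb EFF^\top\|,\|\mathbb EF^\top F\|\}}. \tag{5}$$

Put $Q=2^q$, and suppose that $N=N_q(k)\le Q$. Let $A(u)$ be the $Q\times N$ matrix with columns $Wu$, $W\in\mathcal W_k$. For standard Gaussian $u$,

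$$\mathbb EA(u)^\top A(u)=QI,\qquad\mathbb EA(u)A(u)^\top=NI.$$

Hence $\mathbb E\|A(u)\|\le C\sqrt{qQ}$.

Let $v$ be an independent copy of $u$. Jensen's inequality and the rotation $(u,v)\mapsto(u+v,u-v)/\sqrt2$ give

$$\mathbb E\|A(u)^\top A(u)-QI\|\le\mathbb E\|A(u)^\top A(u)-A(v)^\top A(v)\|\le2\,\mathbb E\|A(u)^\top A(v)\|.$$

Condition on $u$, and put $F=A(u)^\top A(v)$. Then

$$\mathbb E_vFF^\top=N\,A(u)^\top A(u),\qquad\mathbb E_vF^\top F=B(u)^\top B(u),$$

where $B(u)$ is the $NQ\times N$ matrix whose column $W'$ stacks the vectors $W'^\top Wu$ over $W\in\mathcal W_k$.

We have $\mathbb EB^\top B=NQI$. Also, $\mathbb EBB^\top$ is an $N\times N$ array of blocks, each a sum of $N$ orthogonal matrices, so its norm is at most $N^2\le NQ$. Eq. (5) gives $\mathbb E\|B(u)\|\le C\sqrt{qNQ}$. Applying Eq. (5) to $F$ now yields

$$\mathbb E\|A(u)^\top A(u)-QI\|\le C\sqrt q\ \mathbb E\big(\sqrt N\|A(u)\|+\|B(u)\|\big)\le Cq\sqrt{NQ}.$$

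If $N\le cQ/q^2$, the right side is less than $Q$, so $A(u)$ is injective for some $u$.

Let $k_-$ be the largest even integer with $N_q(k_--1)\le c2^q/q^2$. Since $H'(\kappa)>0$, Eq. (4) gives $k_-\ge\kappa q-C_0\log q$. This is at least 2 for $q\ge q_0$. ∎

### A.2 Proof of (ii)

**Lemma 1.** *If $N_p(k)\ge2^p$, there are $2p$ vectors $u_b\in(\mathbb R^2)^{\otimes p}$ such that the vectors $Wu_b$, $W\in\mathcal W_k$, span $(\mathbb R^2)^{\otimes p}$.*

*Proof.* We choose the vectors one at a time. Let $\Pi$ project onto the orthogonal complement of the span obtained so far, and suppose that it has rank $e>0$. Put $N=N_p(k)$ and

$$F(u)=\sum_{W\in\mathcal W_k}\Pi Wuu^\top W^\top\Pi.$$

For standard Gaussian $u$, we have $\mathbb E\operatorname{tr}F=Ne$. The inequality $\mathbb E(u^\top Au)^2\le(\operatorname{tr}A)^2+2\|A\|_{\rm F}^2$ and Parseval's identity in the Pauli basis give

$$\mathbb E\operatorname{tr}F^2\le\sum_{W,W'}\big(\operatorname{tr}W^\top\Pi W'\big)^2+2N^2e\le N2^pe+2N^2e\le3N^2e.$$

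Since $(\operatorname{tr}F)^2\le\operatorname{rank}(F)\operatorname{tr}F^2$, some $u$ has $\operatorname{rank}F(u)\ge e/3$. Adding this $u$ leaves codimension at most $2e/3$. After $2p$ steps, the codimension is at most $(2/3)^{2p}2^p<1$. ∎

We now store these vectors in a single table, using a few labels as an address. Let $m=\lceil\log_2(2q(q+1)^{3r})\rceil$. If $m<q$, put $p=q-m$, let $k$ be minimal with $N_p(k)\ge2^p$, and set $k_r=\min\{q,k+m+r\}$. If $m\ge q$, set $k_r=q$. In both cases, Eq. (4) gives $k_r\le\kappa q+C_0r\log q$.

When $k_r=q$, property (ii) holds for every positive $J$, because the vectors $\chi_SJ$ are linearly independent. So assume that $k_r=k+m+r<q$.

A greedy choice gives at least $2^m/(m+1)^{2r}\ge2q(q+1)^r$ disjoint Hamming balls of radius $r$ in $\{0,1\}^m$. Assign a separate ball $\mathcal B_{b,U}$ to each pair $(b,U)$, where $u_b$ comes from Lemma 1 and $U$ is a set of at most $r$ of the last $p$ labels. With $e_t$ denoting standard basis vectors, define

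$$J_*=\sum_{b,U}\ \sum_{t\in\mathcal B_{b,U}}e_t\otimes\mathsf X^Uu_b.$$

Suppose that vectors $\phi_S$ satisfy $\sum_{|S|\le r}\langle\phi_S,L\mathsf Z^SJ_*\rangle=0$ for all $L\in\mathcal L_{k_r}$. We must show that they vanish.

Take $L=e_{t'}e_t^\top\otimes W\mathsf X^U$, with $t\in\mathcal B_{b,U}$, $t'\in\{0,1\}^m$ and $W\in\mathcal W_k$. Split $S=S'\cup S''$ between the first $m$ and the last $p$ labels, and identify $U$ with its indicator vector. Then

$$\sum_{|S|\le r}\chi_{S'}(t)\,\chi_{S''}(U)\,\big\langle\phi_S,\ e_{t'}\otimes W\mathsf Z^{S''}u_b\big\rangle=0.$$

A polynomial of degree at most $r$ that vanishes on a Hamming ball of radius $r$ is zero. To see this, move the center to the origin and evaluate at the indicator of a minimal monomial.

Apply this fact first in $t$ and then in $U$. Every inner product in the display vanishes. Since $W\mathsf Z^{S''}=\pm\mathsf Z^{S''}W$, Lemma 1 shows that each $\phi_S$ is orthogonal to a spanning set. ∎

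## Appendix B: Proof of Theorem 2

Let the two models be $(K,J,w)$ and $(K',J',w')$. Define the invertible matrix $G$ by

$$K^\top\operatorname{diag}(J)=K'^\top\operatorname{diag}(J')\,G. \tag{6}$$

Equality of the noisy posteriors means that $G$ maps $(w(x)^y)_y$ to a multiple of $(w'(x)^y)_y$.

We first show that $G^{-1}\mathsf Z_jG\in\mathcal L_1$. This is a case of the classical description of maps preserving product tensors [15], and we include a proof.

The polynomials $p_y(w)=\sum_{y'}G(y,y')w^{y'}$ are multilinear and linearly independent. Write $y=(t,z)$ with $t=y_j$. The relations

$$p_{(1,z)}\,p_{(0,z')}=p_{(0,z)}\,p_{(1,z')}$$

hold at $w=w(x)$. They have degree at most two in each variable, so by Assumption 3 they hold identically. Unique factorization gives $p_{(t,z)}=g_t\tilde g_z$, with $g_0,g_1$ coprime.

By multilinearity, no $\tilde g_z$ contains a variable of $g_0$ or $g_1$. The $2^{q-1}$ polynomials $\tilde g_z$ are linearly independent, so together they use at least $q-1$ variables. Likewise, $g_0$ and $g_1$ use at least one. Hence they use exactly one, say $w_i$. Therefore $G$ is the tensor product of a map from factor $i$ to factor $j$ and a map between the remaining factors. This proves the claim.

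Transpose Eq. (6) and apply it to $\mathbf 1$ and to $\chi_j$. We obtain $J=G^\top J'$ and

$$(a_j+b_j\mathsf Z_j)J=G^\top(a'_j+b'_j\mathsf Z_j)G^{-\top}J.$$

Both matrices applied to $J$ lie in $\mathcal L_1$, so they are equal by Theorem 1(i). Comparing eigenvalues and using $b_j,b'_j>0$ gives $(a_j,b_j)=(a'_j,b'_j)$.

Thus $G$ commutes with every $\mathsf Z_j$, and so it is diagonal. Now $J=G^\top J'$ gives $G=\operatorname{diag}(J/J')$, and Eq. (6) gives $K=K'$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Every change of channel is visible at order $k$

For invertible $K,K'\in\mathcal K$, put $D=K'^{-\top}K^\top-I$. This matrix lies in a linear space $\mathcal D$ that depends only on the family.

- For $\mathcal K_1$, let $\mathcal D$ consist of the matrices with $D^\top\mathbf 1=0$ and $D^\top\chi_j\in\operatorname{span}(\mathbf 1,\chi_j)$ for all $j$. Both $K$ and $K'^{-1}$ preserve these planes, so $D\in\mathcal D$.
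- For $\mathcal K_{\rm ann}$, let $\mathcal A$ be the algebra of $2\times2$ matrices with equal column sums, and let $\mathcal D=\{D\in\mathcal A^{\otimes q}:D^\top\mathbf 1=0\}$. The algebra $\mathcal A^{\otimes q}$ contains $K^\top$ and $K'^\top$, and it is closed under inverses, so $D\in\mathcal D$.

Put $L=\operatorname{diag}(J)^{-1}D\operatorname{diag}(J)$. For $\alpha\in\{-1,0,1\}^q$, let $F_\alpha(y)=L(y,y+\alpha)$, with value zero if $y+\alpha\notin\Omega$.

**Lemma 2.** *In both cases of Theorem 3, if $J\in\mathcal G_q$ and $0\ne D\in\mathcal D$, then some $F_\alpha$ with $\alpha\ne0$ has degree at least $k$.*

*Proof.* Consider $\mathcal K_1$, and suppose that all these degrees are below $k=k_-$. If $A$ is the support of $\alpha$, then $F_\alpha$ is the indicator of one pattern on $A$ times a polynomial in the other labels. That polynomial has degree at most $k-1-|A|$. Each of its monomials contributes to $L$ a matrix acting on at most $k-1$ labels. Hence $L$ is a diagonal matrix plus an element of $\mathcal L_{k-1}$.

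Since $D\in\mathcal D$, we have $L^\top J=0$ and $L^\top\mathsf Z_jJ=(a+b\mathsf Z_j)J$ for some scalars $a,b$. Therefore

$$(L^\top\mathsf Z_j-\mathsf Z_jL^\top-a-b\mathsf Z_j)J=0.$$

The matrix in parentheses lies in $\mathcal L_{k-1}$, so it vanishes by Theorem 1(i). The commutator has zero diagonal, while $a+b\mathsf Z_j$ is diagonal, so the commutator vanishes. This holds for every $j$, which makes $L$ diagonal. Then $L^\top J=0$ forces $L=0$, a contradiction.

Now consider $\mathcal K_{\rm ann}$. A basis of $\mathcal A$ is $I,R_0,R_1$, where $R_t=(e_t-e_{1-t})e_{1-t}^\top$. Expand

$$D=\sum_{A\subseteq[q]}\ \sum_{t\in\{0,1\}^A}c_{A,t}\bigotimes_{j\in A}R_{t_j},$$

with identity factors omitted. The coefficient for $A=\emptyset$ vanishes because $D^\top\mathbf 1=0$. Choose a nonzero $c_{A,t}$ with $A$ maximal. Then $D((t,z),(\mathbf 1-t,z))=c_{A,t}$ for all $z$. For the corresponding $\alpha$,

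$$F_\alpha(y_A,z)=c_{A,t}\,\mathbb I[y_A=t]\,\frac{J(\mathbf 1-t,z)}{J(t,z)}.$$

This has degree $q$ by Theorem 1(iii). ∎

Write $\nabla_{S,z}F=\sum_{t\in\{0,1\}^S}(-1)^{|t|}F(t,z)$. A function has degree below $k$ exactly when all these contrasts with $|S|=k$ vanish. Define

$$\rho_x(y)=\frac{(D\pi_x)(y)}{\pi_x(y)}=\sum_\alpha F_\alpha(y)\,w(x)^\alpha.$$

By Assumption 3, the oscillation of $x\mapsto\nabla_{S,z}\rho_x$ is at least $\Lambda^{-1/2}\max_{\alpha\ne0}|\nabla_{S,z}F_\alpha|$. Lemma 2, together with compactness of $\mathcal J$ and of the unit sphere of $\mathcal D$, gives

$$\max_{S,z}\ \sup_{x,x'}|\nabla_{S,z}\rho_x-\nabla_{S,z}\rho_{x'}|\ge c\|D\|. \tag{7}$$

### C.2 The population mismatch

Define $\Theta$ and $\Gamma$ as in Section 3.2, with $E_B=\mathbb E\hat E_B$ in place of $\hat E_B$. Then

$$K'^{-\top}E_BK'^{-1}=\int(I+D)\pi_x\,\big((I+D)\pi_{x'}\big)^\top\,d\mu_B(x,x').$$

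Here $\mu_B$ is $h^{-d}$ times the law of two independent instances, restricted to pairs sharing a cell of $B$. Its mass lies between $\Lambda^{-2}\zeta^d$ and $\Lambda^2\zeta^d$.

First take $K'=K$. The entry used in $\Theta_{B,S,z}$ equals

$$J(t,z)\,J(\mathbf 1-t,z)\int\exp\Big(\sum_{j\in S}t_j\big(f_j(x)-f_j(x')\big)\Big)d\nu,$$

where $\nu$ is a positive measure that does not depend on $t$. Let $g(t)$ be the logarithm of this integral, for $t\in[0,1]^S$. Its alternating sum over the vertices is, up to sign, the integral of its $k$-th mixed derivative over the cube.

That derivative is the joint cumulant of the $k$ differences $f_j(x)-f_j(x')$ under a tilted law. Each difference is at most $\Lambda h^s$ in absolute value, so the moment–cumulant formula bounds the derivative by $Ch^{ks}$. The factors involving $J$ do not depend on $B$. Hence

$$\Gamma(K)\le Ch^{ks}. \tag{8}$$

For general $K'$, the ratio of an entry $(y,y')$ to its value at $K$ is a weighted average of $(1+\rho_x(y))(1+\rho_{x'}(y'))$ over $x,x'\in B$. Let $x_B$ be the center of $B$. Since $k$ is even, $t$ and $\mathbf 1-t$ carry the same sign. Thus, for small $\|D\|$,

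$$\Theta_{B,S,z}(K')-\Theta_{B,S,z}(K)=2\nabla_{S,z}\rho_{x_B}+O(\zeta^s\|D\|+\|D\|^2),$$

with constants independent of $\zeta$.

Restricting Eq. (7) to block centers loses only $O(\zeta^s\|D\|)$. Also, $\|D\|\asymp\|K'-K\|$. We can therefore fix $\zeta$ and $\eta_0$ so small that

$$\Gamma(K')\ge c\|K'-K\|-Ch^{ks}\qquad\text{whenever }\|K'-K\|\le2\eta_0, \tag{9}$$

and so that all entries inside the logarithms are bounded below on this set.

### C.3 Sampling error

The triples $(K,J,f)$ in the class form a compact set, with the uniform norm on $f$. This uses the Arzelà–Ascoli theorem and the bound $b_j\ge1/\Lambda$, which holds because $b_j$ is an eigenvalue of $K$.

By Theorem 2 and compactness, there is $\eta_1>0$ such that noisy posteriors within $3\eta_1$ of each other have channels within $\eta_0$. By Chebyshev's inequality, a sufficiently fine fixed histogram is within $\eta_1$ of the true noisy posterior with probability $1-O(1/n)$. On this event, $\|\tilde K-K\|\le\eta_0$.

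Each entry of $\hat E_B$ is a second-order U-statistic. Its kernel has second moment $O(h^{-d})$, and its conditional mean given either example is $O(1)$. Thus $e=\max_B\|\hat E_B-E_B\|$ satisfies

$$\mathbb Ee^2\le C\big(n^{-1}+n^{-2}h^{-d}\big).$$

Suppose that Stage 1 succeeds and that $e$ is below a small constant. Then $K$ is a candidate, all candidates lie within $2\eta_0$ of $K$, and $|\hat\Gamma-\Gamma|\le Ce$ on the candidates. By Eqs. (8) and (9), the minimizer $\hat K$ satisfies

$$\|\hat K-K\|\le C(h^{ks}+e).$$

The remaining event has probability at most $C/n+C\,\mathbb Ee^2$, and the loss is bounded. Since $T^j$ is linear in $K$, the risk is at most

$$C\big(h^{ks}+n^{-1/2}+n^{-1}h^{-d/2}\big).$$

Eq. (3) makes this $O(n^{-\beta(k)})$. ∎

## Appendix D: Proof of Theorem 4

Put $k=k_r$. We compare $T^j$ with the matrix obtained by replacing $a_j$ by $a_j+\delta$. The two matrices are at $\ell_1$ distance $2\delta$.

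We use the squared Hellinger distance $\mathsf H^2=\sum(\sqrt p-\sqrt{p'})^2$. It is subadditive over products, and total variation is at most $\mathsf H$.

If $2ks\ge d$, change only $a_j$ and keep the flips independent. All label probabilities are bounded below, so $\mathsf H^2\le Cn\delta^2$. Taking $\delta=cn^{-1/2}$ proves the claim by the two-point method.

From now on, assume that $2ks<d$, and set

$$h=n^{-2/(2ks+d)},\qquad\varepsilon=\sigma h^s,\qquad\delta=c_1h^{ks}.$$

The small constants $\sigma$ and $c_1$ are chosen in that order. Note that $nh^d\to0$.

### D.1 An alternative channel

Fix an order on $\mathcal W_k$, and define

$$G(\gamma)=\prod_{W\in\mathcal W_k}(I+\gamma_WW).$$

Let $\tau_S=\prod_{i\in S}(a_i+b_i\chi_i)$, and let $\tau'_S$ be the same product with $a_j+\delta$ in place of $a_j$. Since all $b_i\ne0$, the functions $\tau_S$ with $|S|\le r$ form a basis of the polynomials of degree at most $r$.

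The space $\mathcal L_k$ is closed under transposition. By Theorem 1(ii), the map $\gamma\mapsto(G(\gamma)^\top(J\tau_S))_{|S|\le r}$ therefore has a surjective derivative at zero. The implicit function theorem gives $\gamma=O(\delta)$ with

$$G(\gamma)^\top(J\tau_S)=J\tau'_S\qquad(|S|\le r).$$

Set $K_0=K$ and $K_1=\operatorname{diag}(J)^{-1}G(\gamma)^\top\operatorname{diag}(J)K$. Then $K_1\chi_S=\tau'_S$ for $|S|\le r$, and in particular $K_1\mathbf 1=\mathbf 1$. Also, $K_1=K+O(\delta)$ has positive entries. Hence $K_1\in\mathcal K_r$, it has the required transition matrices, and

$$K_1^\top\operatorname{diag}(J)=K_0^\top\operatorname{diag}(J)\,G(\gamma). \tag{10}$$

### D.2 Random scores that imitate the change

For $g\in h\mathbb Z^d$, define

$$\psi_g(x)=\prod_{l=1}^d\Big(1-\frac{|x_l-g_l|}h\Big)_+,\qquad\varphi_g(x)=\min\Big\{1,\Big(2-\frac{\|x-g\|_\infty}h\Big)_+\Big\}.$$

Then $\sum_g\psi_g=1$, and $\varphi_g=1$ on the support of $\psi_g$.

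Write each $W\in\mathcal W_k$ as $\bigotimes_{i\in V_W}W_i$ with $|V_W|=k$, adding identity factors if necessary. For each pair $(W,g)$, independently draw signs $(U_{W,g,i})_{i\in V_W}$ as follows.

- Under hypothesis 1, the signs are uniform.
- Under hypothesis 0, their density relative to the uniform law is $1+\gamma_W\varepsilon^{-k}\prod_iU_{W,g,i}$. This is nonnegative if $c_1$ is small.

For the first label $i$ of $V_W$, put $\xi_{W,i}=\sum_gU_{W,g,i}\psi_g$. For the other labels, put $\xi_{W,i}=\sum_gU_{W,g,i}\varphi_g$. Define

$$G_x=\prod_{W\in\mathcal W_k}\ \bigotimes_{i\in V_W}\big(I+\varepsilon\,\xi_{W,i}(x)W_i\big).$$

Under both hypotheses, $\mathbb E\prod_{i\in A}\xi_{W,i}(x)=0$ for every nonempty proper subset $A$ of $V_W$. For $A=V_W$, this mean is zero under hypothesis 1. Under hypothesis 0, it equals

$$\gamma_W\varepsilon^{-k}\sum_g\psi_g(x)\varphi_g(x)^{k-1}=\gamma_W\varepsilon^{-k}.$$

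By independence over $W$, for every $x$,

$$\mathbb E_0G_x=G(\gamma),\qquad\mathbb E_1G_x=I. \tag{11}$$

Let $u_x=\operatorname{diag}(J)G_x\operatorname{diag}(J)^{-1}\pi_x$. Under hypothesis $\iota\in\{0,1\}$, give $(X,Y)$ the density proportional to $u_x(y)$, and apply the channel $K_\iota$.

We check that these models lie in $\mathcal N_{r,\eta}$. The matrix $G_x$ is a tensor product of $2\times2$ matrices, each equal to $I+O(\varepsilon)$. Hence $u_x$ is positive, and Assumption 1 holds with the same $J$.

Each new score is a smooth function of the old score and the quantities $\varepsilon\xi_{W,i}$, and it equals the old score when those quantities vanish. Since $\xi_{W,i}$ is bounded and $O(1/h)$-Lipschitz, we have $\|\varepsilon\xi_{W,i}\|_{C^s}\le C\sigma$. The scores therefore change by at most $C\sigma$ in $C^s$. The density of $X$ is $1+O(\varepsilon)$. A small choice of $\sigma$ completes the check.

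### D.3 The two hypotheses are close

To avoid normalizing constants, consider a larger experiment with $6n$ uniform instances. Given the signs, an instance $x$ produces the outcome $\bar y$ with probability $\frac12(K_\iota^\top u_x)(\bar y)$, and is otherwise rejected. Every outcome, including rejection, has probability bounded below.

The acceptance probability is at least $1/3$, so at least $n$ examples are accepted with probability $1-o(1)$. Given the signs and this event, the first $n$ accepted examples are an i.i.d. sample from the model of Section D.2.

Condition on the $6n$ instances, and join two of them when their $\ell_\infty$ distance is at most $4h$. Different connected components depend on disjoint sets of pairs $(W,g)$. Their outcomes are therefore independent under both hypotheses.

For a component of size one, the two outcome laws are identical by Eqs. (10) and (11).

For a component of size $m\ge2$, fix a sequence of outcomes. Replacing $K_1$ by $K_0$ changes its probability by at most $Cm\delta$. It remains to change the law of the signs.

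The conditional probability $F$ of the sequence is a product of $m$ polynomial factors in the signs. Each factor stays in $[0,1]$ when the signs range over $[-1,1]$, and its mixed derivatives of order $l\le k$ are $O(\varepsilon^l)$. At most $Cm$ pairs $(W,g)$ affect the component. Change their laws one at a time. Each change alters the probability by

$$|\gamma_W|\,\varepsilon^{-k}\,\Big|\mathbb E\Big[F\prod_{i\in V_W}U_{W,g,i}\Big]\Big|\le|\gamma_W|\,\varepsilon^{-k}(Cm\varepsilon)^k\le Cm^k\delta.$$

Here the displayed signs are uniform, so the expectation is an average of the $k$-th mixed derivative of $F$.

There are at most $C^m$ outcome sequences, each of probability at least $C^{-m}$. The component therefore contributes at most $C^m\delta^2$ to $\mathsf H^2$, after enlarging $C$.

By counting spanning trees, the expected number of components of size $m$ is at most

$$\binom{6n}m m^{m-2}(8h)^{d(m-1)}\le Cn\,(Cnh^d)^{m-1}.$$

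Since $nh^d\to0$, averaging over the instances gives

$$\mathbb E\,\mathsf H^2\le\sum_{m\ge2}C^m\delta^2\,n\,(nh^d)^{m-1}\le C\delta^2n^2h^d=Cc_1^2.$$

For small $c_1$, the total variation between the two hypotheses is at most $1/4$. The two error probabilities of any test then sum to at least $3/4$.

Given an estimator, apply it to the first $n$ accepted examples and choose the nearer of the two values of $T^j$. It follows that, for some model in $\mathcal N_{r,\eta}$, the error is at least $\delta=c_1n^{-\beta(k)}$ with probability at least $3/8-o(1)$. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** The upper bounds follow from Theorem 3 and the inclusions $\mathcal K_r\subseteq\mathcal K_1$ and $\mathcal K_q\subseteq\mathcal K_{\rm ann}$.

For the lower bounds, take a base model with $J\in\mathcal J$, the scores of Remark 2, and all flip probabilities equal to $1/4$. For large $\Lambda$ and small $\eta$, we have $\mathcal N_{r,\eta}\subseteq\mathcal P(\mathcal K_r)$. Apply Theorem 4, and use $k_q\le q$ for the second line. ∎

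**Corollary 2.** We may decrease $\eta$. In the base model, $M$ is invertible, because $b_i>0$ and $Y^i,Y^j$ are correlated. By Eq. (2), normalizing the columns of $EM^{-1}$ gives $(T^j)^\top$.

Hence there is a Lipschitz map $\Psi$, defined on a ball around the base value of $(E,M)$, such that $T^j=\Psi(E,M)$ throughout $\mathcal N_{2,\eta}$. Extend $\Psi$ by projection onto that ball. With $\hat E$ the empirical table,

$$\mathbb E\|\Psi(\hat E,\hat M)-T^j\|_1\le C\big(n^{-1/2}+\mathbb E\|\hat M-M\|_1\big).$$

Theorem 4 and $\beta(k_2)<1/2$ give the claim. ∎

## Appendix F: Limitations

- The rates are for fixed $q$ and growing $n$. We do not control how the constants grow with $q$, and Algorithm 1 handles tables of size $4^q$. It shows what is statistically attainable, and we make no claim about practical performance.
- A gap of $O(r\log q)$ labels remains for $\mathcal K_r$. A gap of one label remains for independent flips and annotator mixtures when $q$ is odd.
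- The table $J$ is generic among all positive tables. Special families, such as tables with pairwise interactions only, may behave differently. The lower bound concerns Assumption 1, not the narrower generative model mentioned in Remark 1.
- We treat only $0<s\le1$ and noise that does not depend on the instance.
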